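\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\sgn}{\,{\rm sgn}}
\newcommand{\pw}[2]{\lceil #1 \rfloor^{#2}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\stm}[1]{\par\vspace{2mm}{\it #1:}}
\newcommand{\prf}[1]{\par\vspace{2mm}{\it #1.}}
\newcommand{\done}{\hfill$\square$\par\vspace{2mm}}

\begin{document}
\title{The Exponents of Robust Exact\\ Switching Differentiators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differentiators of any order $n$ whose correction terms are signed powers $p_0,\dots,p_n$ of the output error are studied for signals with a bounded $(n+1)$th derivative. Here exact means that small initial errors converge to zero in the absence of noise. Robust means that, from zero initial error, small noise moves the estimate of the signal by at most a constant times the noise bound. It is shown that both properties hold for all positive gains, with the last gain above the derivative bound, if and only if the sequence $1,p_0,\dots,p_n$ decreases strictly to zero, is convex, and has neither four consecutive terms nor its last three terms in arithmetic progression. Local convergence then takes finite time, and the exact orders of the noise errors are found. Outside finitely many hyperplanes, all other exponents fail for every choice of such gains. Levant's exponents are proved to be the only ones for which an exact differentiator of this form can be robust at all noise levels. Park's switching differentiator is shown not to be exact.
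\end{abstract}

\section{Introduction}
Real-time derivatives of a measured signal are needed in output feedback \cite{Khalil} and in disturbance rejection \cite{Han}. The high-gain observer (HGO) approximates them. The high-order sliding mode (HOSM) differentiator \cite{Lev98,Lev03} recovers them exactly when one higher derivative is bounded, and its errors under noise have the best possible orders \cite{LLY}. Optimal accuracy among general exact differentiators is studied in \cite{SH}.

The HOSM differentiator uses one particular list of fractional powers, and its gains must be tuned. Gain conditions have been obtained from Lyapunov functions \cite{CZM,Aldana}, in closed form \cite{Seeber} and by computer certification \cite{Zapf}. These works keep Levant's exponents. The exact fixed-time differentiators of \cite{Moreno}, which use homogeneous approximation \cite{APA}, also keep them near the origin. Other exponents have been treated for systems with two states \cite{Haimo,Lev93,HD}. Park \cite{Park} proposed a simpler switching differentiator (SD), in which the fractional power is replaced by a linear term. He asserted global convergence under the single condition that the switching gain exceed the derivative bound. That assertion is incorrect, but it raises two questions. Which exponents give an exact differentiator under that single condition? And in what sense are Levant's exponents forced?

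In this paper both questions are answered at every order, for local exactness together with a linear bound on the effect of noise on the estimate of the signal. The answer to the first is a condition on the Newton polygon of the exponents (Theorem 1). Off finitely many hyperplanes the gains play no role: either all admissible gains work or none do (Theorem 2). If the linear bound is required at every noise level, only Levant's exponents remain (Theorem 3). No novelty is claimed for sufficiency at $n=1$, or for the sufficiency of Levant's exponents.

The sufficiency proof separates time scales, as in Tikhonov's theory \cite{Tikhonov} and in the recursive tuning of \cite{Lev03}. The necessity proof uses the noise as a dither \cite{ZS} to control the subsystem that belongs to one edge of the polygon. It then applies a volume argument, related to the controllability of conservative systems \cite{Lobry}, and an oscillation argument of the kind used for Emden--Fowler equations \cite{KC}.

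\section{Main Result}
\subsection{Switching Differentiator}
Let $|\ddot a|\le L$ with $L>0$. The SD of \cite{Park} is
\begin{equation}\label{sd}
\dot z_0=z_1+k_0e_0,\qquad \dot z_1=k_1\sgn(e_0),
\end{equation}
where $e_0=a-z_0$, $k_0>0$ and $k_1>L$. With $e_1=\dot a-z_1$,
\begin{equation}\label{sderr}
\dot e_0=e_1-k_0e_0,\qquad \dot e_1=\ddot a-k_1\sgn(e_0).
\end{equation}
Take a nonzero periodic solution of $\ddot w=-k_1\sgn(w)$ with $|\dot w|\le L/k_0$, and a signal with $\ddot a=k_0\dot w$. Then $e_0=w$, $e_1=\dot w+k_0w$ solves (\ref{sderr}). It can be arbitrarily small, and $e_1$ does not tend to zero. Hence Theorem 1 of \cite{Park} fails for all gains. Its proof regards $\ddot a=L\sgn(e_0)$ as the worst case, whereas the harmful signal is in phase with $\dot e_0$. Convergence of observers of this type is known under an additional bound on $\dddot a$ \cite{Xian}.

\subsection{Higher-Order Differentiator}
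Let $n\ge1$, and let $a^{(n)}$ be Lipschitz with constant $L>0$. The measurement is $a+\nu$, where $\nu$ is measurable and $|\nu|\le N$. Write $\pw{s}{p}=|s|^p\sgn(s)$. For exponents $p_i\ge0$, consider
\begin{equation}\label{dif}
\dot z_i=z_{i+1}+k_i\pw{a+\nu-z_0}{p_i},\quad 0\le i\le n,
\end{equation}
with $z_{n+1}=0$. The errors $e_i=a^{(i)}-z_i$ satisfy
\begin{equation}\label{err}
\dot e_i=e_{i+1}-k_i\pw{e_0+\nu}{p_i},\quad 0\le i\le n,
\end{equation}
where $e_{n+1}=d=a^{(n+1)}$ is any measurable function with $|d|\le L$. As usual, $\pw{0}{0}$ may take any value in $[-1,1]$, the same in every equation. The constant gains are \emph{admissible} if all $k_i>0$ and $k_n>L$.

\stm{Definition} The differentiator is \emph{exact} if, for $\nu=0$ and every $d$, all solutions $e=(e_0,\dots,e_n)$ starting in some fixed neighborhood of the origin tend to zero. It is \emph{robust} if there are $C,N_0>0$ such that, for $0<N<N_0$, all solutions with $e(0)=0$ satisfy
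\begin{equation}\label{rob}
|e_0(t)|\le CN\qquad (t\ge0).
\end{equation}
It is \emph{robust at all noise levels} if $N_0=\infty$ is possible.
\par\vspace{2mm}

Thus (\ref{rob}) asks that $z_0$ be no worse than the raw measurement, up to a constant factor. Put
\[
p_{-1}=1,\qquad \delta_i=p_{i-1}-p_i\quad(0\le i\le n).
\]

\stm{Theorem 1} The differentiator (\ref{dif}) is exact and robust for all admissible gains if and only if
\begin{equation}\label{free}
\begin{gathered}
p_n=0,\qquad \delta_0\ge\dots\ge\delta_{n-1}>\delta_n>0,\\
\delta_i>\delta_{i+2}\quad(0\le i\le n-2).
\end{gathered}
\end{equation}
In that case, for each admissible choice of gains there is $C$ such that, if $e(0)$ and $N\ge0$ are small enough, then
\begin{equation}\label{acc}
|e_i(t)|\le CN^{p_{i-1}},\qquad 0\le i\le n,
\end{equation}
after a finite time. As $N\to0$, the supremum of $|e_i|$ over all solutions with $e(0)=0$ has exactly the order $N^{p_{i-1}}$.

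\stm{Theorem 2} Consider the convexity condition
\begin{equation}\label{cvx}
p_n=0,\qquad \delta_0\ge\delta_1\ge\dots\ge\delta_n>0.
\end{equation}

(a) If (\ref{cvx}) holds, some admissible gains make (\ref{dif}) exact and robust.

(b) Assume that no three of the points $(i,p_i)$, $-1\le i\le n$, are collinear, or that $n\le2$. If (\ref{cvx}) fails, no admissible gains make (\ref{dif}) both exact and robust.
\par\vspace{2mm}

When no three points are collinear, (\ref{free}) and (\ref{cvx}) coincide, so the outcome does not depend on the gains.

\stm{Theorem 3} (a) Some admissible gains make (\ref{dif}) exact and robust at all noise levels if and only if
\begin{equation}\label{lev}
p_i=\frac{n-i}{n+1},\qquad 0\le i\le n.
\end{equation}

(b) If (\ref{cvx}) holds and (\ref{lev}) does not, then for all admissible gains (\ref{err}) has an unbounded solution with $\nu=0$.

\subsection{Newton Polygons}
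Exactness requires
\begin{equation}\label{stand}
p_n=0,\qquad p_i>0\quad(i<n).
\end{equation}
Indeed, suppose that $p_i=0$ for some $i<n$. Set $e_0=0$, give $\pw{0}{0}$ a small nonzero value, and put $e_{l+1}=k_l\pw{0}{p_l}$ for $0\le l\le n$. This is a nonzero equilibrium, for a small constant $d$, arbitrarily near the origin. If all exponents are positive, a small $e_0>0$ with $e_{l+1}=k_le_0^{p_l}$ gives such an equilibrium. Since each of (\ref{free}), (\ref{cvx}) and (\ref{lev}) also implies (\ref{stand}), it is assumed from now on.

The \emph{lower polygon} is the greatest convex function on $[-1,n]$ lying below the points $(i,p_i)$. By (\ref{stand}) it is strictly decreasing. The \emph{upper polygon} is the least concave function lying above them. Fix one of the two, and let $\pi_i$ be its value at $i$. The following terms are used.
\begin{itemize}
\item An index $i$ is \emph{active} if $p_i=\pi_i$. The vertices, including $-1$ and $n$, are active.
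\item If $j-1$ and $m$ are consecutive vertices, then $\{j,\dots,m\}$ is a \emph{block}.
\item A block is \emph{simple} if it has at most two indices and all of them are active.
\end{itemize}
Condition (\ref{free}) says that all blocks of the lower polygon are simple and that the last one is $\{n\}$.

For $A>0$, the substitution $e_i=A^{\pi_{i-1}}x_i$ turns (\ref{err}) into
\begin{equation}\label{sc}
\dot x_i=\omega_i\left(x_{i+1}-k_iA^{p_i-\pi_i}\pw{x_0+\eta}{p_i}\right),
\end{equation}
where $\omega_i=A^{\pi_i-\pi_{i-1}}$, $\eta=\nu/A$ and $x_{n+1}=d$. The lower polygon is used with $A\to0$, and the upper one with $A\to\infty$. In both cases the inactive terms tend to zero. The rates $\omega_i$ are equal within a block, and $\omega_{i+1}/\omega_i\to0$ from one block to the next.

\subsection{Sufficiency}
The first lemma shows that fast simple blocks settle at their equilibria. In statements about sequences, the sequence index is suppressed.

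\stm{Lemma 1} Divide $\{0,\dots,j-1\}$ into consecutive groups of one or two indices. Let $f_0,\dots,f_{j-1}$ be fixed increasing homeomorphisms of $\R$. Consider a sequence of uniformly bounded solutions $(x_0,\dots,x_j)$, on intervals $[0,t]$, of
\[
\dot x_i=\omega_i\big(x_{i+1}-f_i(x_0)+b_i\big)\ \ (i<j),\quad |\dot x_j|\le B\omega_j .
\]
Here $B$ is fixed and $\sup|b_i|\to0$. The positive rates are equal within a group, and $\omega_{i+1}/\omega_i\to0$ whenever $i$ ends a group. If $\omega_{j-1}t\to\infty$, then
\[
x_{i+1}(t)-f_i(x_0(t))\to0\qquad(i<j).
\]

\prf{proof} Use induction on the number of groups, with $f_{-1}$ the identity. Let the last group begin at $l$, and evaluate the solutions at $t+\tau/\omega_{j-1}$, $\tau\le0$. As functions of $\tau$, the components $x_l,\dots,x_j$ are uniformly Lipschitz. Every subsequence therefore has a further one along which they converge locally uniformly on $(-\infty,0]$. The limit of $x_j$ is a constant $u$. Call the limit of $x_l$ by $v$.

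By the induction hypothesis, $x_0\to f_{l-1}^{-1}(v)$ at each $\tau$. Dominated convergence shows that the limit of the group is a bounded solution of
\begin{equation}\label{blk}
v'=u-g(v)\qquad\text{or}\qquad
\begin{cases}v'=w-g(v),\\ w'=u-h(v),\end{cases}
\end{equation}
with $g=f_l\circ f_{l-1}^{-1}$ and $h=f_{l+1}\circ f_{l-1}^{-1}$. It remains to show that this solution is the equilibrium. After a translation, $u=g(0)=h(0)=0$.

In the scalar case $|v|$ is nonincreasing. If $v(0)\ne0$, then $|v|'\le-|g(v(0))|$ for all $\tau\le0$, which contradicts boundedness.

In the planar case, $V=w^2/2+\int_0^vh$ satisfies
\[
V'=-g(v)h(v)\le0 .
\]
As $V$ is bounded, Barbalat's lemma gives $v\to0$ as $\tau\to-\infty$. Since $v'$ is uniformly continuous, $v'\to0$ too, and hence $w\to0$. Thus $V$ is nonnegative, nonincreasing and tends to zero at $-\infty$. So $V\equiv0$.\done

Define $\rho(x)=\max_{0\le i\le n}|x_i|^{1/p_{i-1}}$.

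\stm{Lemma 2} Fix admissible gains. Divide $\{0,\dots,n\}$ into consecutive groups of one or two indices, the last being $\{n\}$. There are $\theta\in(0,1)$ and $M>1$ with the following property. Let the positive rates be equal within groups, let $\omega_i/\omega_{i+1}\ge M$ between groups, and let $|\eta|\le1/M$. Then every solution of
\begin{equation}\label{sc2}
\dot x_i=\omega_i\left(x_{i+1}-k_i\pw{x_0+\eta}{p_i}\right),\quad |x_{n+1}|\le L,
\end{equation}
with $\rho(x(0))\le\theta$ satisfies $\rho(x(t))\le1$ for $t\ge0$, and $\rho(x(t))\le\theta/2$ for $t\ge M/\omega_n$.

\prf{proof} Consider a sequence of solutions with $M\to\infty$ and $\rho\le1$ on $[0,t]$. Lemma 1 applies with $f_i(s)=k_i\pw{s}{p_i}$, $i<n$, the noise being absorbed in $b_i$. The claim is that $x(t)\to0$ in each of two cases.

\emph{Case 1: $\omega_nt\to\infty$.} Rescale time by $\omega_n$ about $t$, and let $v$ be a subsequential limit of $x_n$ on $(-\infty,0]$. By Lemma 1, $\sgn(x_0+\eta)\to\sgn(v)$ wherever $v\ne0$. Hence
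\begin{equation}\label{relay}
|v|'\le-(k_n-L)\quad\text{a.e. on }\{v\ne0\}.
\end{equation}
Boundedness forces $v\equiv0$. So $x_n(t)\to0$, and Lemma 1 gives the other components.

\emph{Case 2: $x(0)\to0$.} Pass to a subsequence on which each $\omega_it$ converges in $[0,\infty]$. By Case 1, some limit may be assumed finite. Let $\{j,\dots,m\}$ be the first group with a finite limit $T$. The components after this group tend to zero uniformly on $[0,t]$. If $T=0$, so do the components of the group.

If $T>0$, rescale time by $\omega_j$. Lemma 1 applies to the earlier groups at each $\tau\in(0,T)$. A limit of the group therefore starts at zero and satisfies either (\ref{blk}) with $u=0$ or (\ref{relay}). It stays at zero, because $|v|$ or $V$ is nonincreasing. For either value of $T$, $x_i(t)\to0$ for $i\ge j$, and Lemma 1 at time $t$ gives the earlier components.

If no $\theta$ and $M$ kept $\rho$ below 1, stopping solutions at the first time with $\rho=1$ would contradict Case 2. Fix such a $\theta$. If no larger $M$ gave the second assertion, Case 1 would be contradicted.\done

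\prf{proof of sufficiency in Theorem 1} Under (\ref{free}), the lower polygon has $\pi_i=p_i$. So (\ref{sc}) is (\ref{sc2}), and $\rho(e)=A\rho(x)$. With the blocks as groups, the rate conditions of Lemma 2 hold for all $A$ up to some $A_0>0$.

Suppose that $MN\le A\le A_0$ and that $\rho(e)\le\theta A$ at some time. Then $\rho(e)\le A$ from that time on, and $\rho(e)\le\theta A/2$ after a further time $MA^{\delta_n}$. Repeat this with $\max\{A/2,MN\}$ in place of $A$, until the value $MN$ is reached, or indefinitely if $N=0$. Since $\delta_n>0$, the waiting times have a finite sum. Thereafter $\rho(e)\le MN$, which proves (\ref{acc}) and exactness.

If $e(0)=0$, take $A=MN$ from the start. Then (\ref{acc}) holds for all $t\ge0$, which proves (\ref{rob}).\done

\prf{proof of Theorem 2(a)} Take any admissible $k_i$, and use the gains $\Lambda^{(i+1)(n-i)}k_i$. The substitution
\[
e_i=\Lambda^{i(n+1-i)}A^{p_{i-1}}x_i
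\]
gives (\ref{sc2}) with $\omega_i=\Lambda^{n-2i}A^{-\delta_i}$. For $A\le1$, condition (\ref{cvx}) gives $\omega_i/\omega_{i+1}\ge\Lambda^2$. Apply Lemma 2 with groups of one index and $\Lambda^2\ge M$, and argue as above.\done

Under (\ref{lev}) these ratios equal $\Lambda^2$ for every $A>0$. This gives the sufficiency in Theorem 3(a), which is the result of \cite{Lev03}.

\subsection{Necessity}
Let $J=\{j,\dots,m\}$ be a block in one of two situations.
\begin{itemize}
\item[(S)] The bound (\ref{rob}) holds for small $N$, $J$ belongs to the lower polygon, and all earlier blocks are simple.
\item[(L)] The bound (\ref{rob}) holds for large $N$, and $J$ is the first block of the upper polygon.
\end{itemize}
A \emph{dither} is a smooth probability density $\mu$ supported in $(-1/2,1/2)$. For active $i\ge0$, put
\[
f_i^\mu(s)=k_i\int\pw{s+\sigma}{p_i}\mu(\sigma)\,d\sigma .
\]
Put $f_i^\mu=0$ for inactive $i$, and let $f_{-1}^\mu$ be the identity. For $i<j$, the function $f_i^\mu$ is onto and has a positive derivative. Hence $g_i^\mu=f_i^\mu\circ(f_{j-1}^\mu)^{-1}$ is smooth. The \emph{edge systems} are
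\begin{equation}\label{edge}
x_i'=x_{i+1}-g_i^\mu(x_j),\qquad i\in J,
\end{equation}
where $x_{m+1}=0$ if $m<n$, and $x_{n+1}$ is any constant in $[-L,L]$. Write $g^\mu=(g_i^\mu)_{i\in J}$.

\stm{Lemma 3} Under (S) or (L), there is a compact neighborhood $K$ of the origin in $\R^J$ that is forward invariant for every edge system.

\prf{proof} Put $A=N$. Let $\Omega_A$ be the closure of the set of states of (\ref{sc}) reachable from zero with $|\eta|\le1$.

\emph{Step 1: the sets $\Omega_A$ are uniformly bounded.} By (\ref{rob}), $|x_0|\le C$. Thus $x_{l+1}=\omega_l^{-1}\dot x_l+u_l$, with $u_l$ bounded independently of $A$. Let $\chi$ be smooth, supported in $(0,1)$ and of integral one. Substitute these relations for $l=i-1,\dots,0$ in
\[
\int_0^1\chi(\tau)\,x_i(t+\tau/\omega_i)\,d\tau
\]
and integrate by parts. Each integration by parts contributes a factor $\omega_i/\omega_l\le1$, so this average is uniformly bounded. If $x_{i+1}$ is uniformly bounded, then $x_i$ varies by a bounded amount over the window, and so $x_i$ is uniformly bounded too. Descend from $|x_{n+1}|\le L$.

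\emph{Step 2: noise reproduces any dither.} In (\ref{sc}), replace each $\pw{x_0+\eta}{p_i}$ by $\int\pw{x_0+\sigma}{p_i}\mu(\sigma)d\sigma$. Let $\bar x$ solve this averaged system on a compact interval, with $\bar x(0)\in\Omega_A$. Take a 1-periodic function $q$ whose values have density $\mu$, and put
\[
s_\epsilon(t)=\bar x_0(t)+q(t/\epsilon).
\]
Solve (\ref{sc}) with $s_\epsilon$ in place of $x_0+\eta$, from reachable points that tend to $\bar x(0)$.

These equations are linear in $x$. Their bounded inputs $\pw{s_\epsilon}{p_i}$ converge weakly to the averaged ones as $\epsilon\to0$. This includes $p_i=0$, because $\mu$ has no atoms. Hence $x\to\bar x$ uniformly. For small $\epsilon$, the function $\eta=s_\epsilon-x_0$ satisfies $|\eta|\le1$, so $x$ is a true solution of (\ref{sc}). Therefore $\bar x$ stays in $\Omega_A$.

\emph{Step 3: passage to the edge.} Starting from zero, apply a fixed finite list of dithers and constant values of $d$, each for a fixed duration in the time $\tau=\omega_jt$. By Steps 1 and 2, the averaged solutions are uniformly bounded. Let $A$ tend to its limit. The components after $J$ tend to zero, and those in $J$ are uniformly Lipschitz in $\tau$. Inside each time piece, Lemma 1 gives $x_j-f_{j-1}^\mu(x_0)\to0$.

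Solutions of (\ref{edge}) are unique, so the components in $J$ converge to the corresponding concatenation of edge trajectories. All points reached from zero by such concatenations therefore lie in one ball. Their closure $K$ is compact, and it is forward invariant by continuous dependence.

\emph{Step 4: $K$ is a neighborhood of zero.} The relaxation theorem \cite{AC} is used in the following form. Given finitely many smooth vector fields, each trajectory of their convex hull on a compact interval is a uniform limit of trajectories that switch among them finitely often. So $K$ contains all such relaxed trajectories from zero. Take $d=0$, and let $P$ be the set of active indices of $J$. Note that $m\in P$.

Suppose first that the edge is not horizontal. The odd functions $\pw{\sigma}{p_i}$, $i\in P\cup\{j-1\}$, then have distinct exponents and are linearly independent. The vectors of their integrals against dithers form a convex symmetric set that spans the space. That set is thus a neighborhood of zero.

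Choose finitely many dithers for which the integral with index $j-1$ vanishes, and for which the convex hull of the vectors $g^\mu(0)$ contains a ball about zero in $\R^P$. A smaller ball lies in the convex hull of the $g^\mu(v)$ for all small $v$. Near the origin, the relaxed trajectories therefore include those of
\begin{equation}\label{lin}
x'=Sx+bw,\qquad |w|\le1,
\end{equation}
where $S$ is the shift matrix of (\ref{edge}) and $b$ is a small positive multiple of the last unit vector.

A horizontal edge occurs only under (L), and then $p_i=1$ on $P$. In that case $g_i^\mu(v)=k_i(v+\int\sigma\mu\,d\sigma)$ on $P$. Two dithers with opposite nonzero means give (\ref{lin}), with $b$ a small positive multiple of $(k_i)_{i\in P}$.

In both cases $b_m\ne0$, so $(S,b)$ is controllable. Small inputs reach a neighborhood of zero while the state remains small.\done

Under (\ref{free}), every block satisfies (S). By Step 4, for each $i\in J$ some concatenation reaches a point with $x_i\ne0$. Steps 2 and 3 then give errors $|e_i|\ge cN^{p_{i-1}}$, with $c>0$, for all small $N$. This proves the last assertion of Theorem 1.

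\stm{Lemma 4} Under (S) or (L), the first index $j$ of $J$ is active.

\prf{proof} Suppose not. Then $g_j^\mu=0$, so the vector field $X^\mu=Sx-g^\mu(x_j)$ has zero divergence. Its flow preserves volume and maps $K$ into $K$. Hence it maps $K$ onto $K$ up to a null set. The integral over $K$ of any smooth function $\psi$ is therefore unchanged by composition with the flow, and differentiation gives
\[
\int_K X^\mu\cdot\nabla\psi\,dx=0 .
\]
By Step 4, there are two dithers for which $G=g^\mu-g^{\tilde\mu}$ has $G(0)\ne0$. Subtract the two identities and take $\psi=G(x_j)\cdot x$. Since $G_j=0$, this gives
\[
\int_K|G(x_j)|^2dx=0 .
\]
That is impossible, because $K$ is a neighborhood of zero.\done

\prf{proof of necessity in Theorem 3(a)} Apply Lemma 4 to the first block of each polygon. Both polygons take the value $p_0$ at $0$. The chord from $(-1,1)$ to $(n,0)$ lies between them, so both touch it at an interior point. A convex or concave function that touches its chord at an interior point equals the chord. All points $(i,p_i)$ thus lie on the chord, which is (\ref{lev}).\done

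\prf{proof of Theorem 2(b)} Suppose that (\ref{dif}) is exact and robust while (\ref{cvx}) fails. Then some index is inactive for the lower polygon. If no three points are collinear, the first block with more than one index begins with an inactive index. This contradicts Lemma 4.

For $n\le2$, Lemma 4 leaves one case: $n=2$ and $J=\{0,1,2\}$, with $0$ active and $1$ inactive. Take $d=0$ and an even dither with $\mu(0)>0$, and omit the superscript $\mu$. Put $v=x_1-g_0(x_0)$ and
\[
W=\tfrac12x_2^2+g_2(x_0)v+\int_0^{x_0}g_2(s)g_0'(s)\,ds .
\]
Along (\ref{edge}), $W'=g_2'(x_0)v^2\ge0$. Start at a point $(0,0,x_2)\in K$ with $x_2\ne0$. The solution is bounded, and $W$ is a positive constant on its limit set. Along a trajectory in that set, $g_2'(x_0)v=0$, so $g_2(x_0)$ is constant. This constant is zero because $x_2$ is bounded. Hence $x_0=0$, and then $x_1=x_2=0$. This gives $W=0$, a contradiction.\done

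The remaining cases depend on a growing oscillation. For $r\ge2$, consider
\begin{equation}\label{osc}
\begin{aligned}
y_l'&=y_{l+1}-c_l\pw{y_0}{\alpha_l},\quad 0\le l\le r-2,\\
y_{r-1}'&=d-k\pw{y_0}{\alpha},
\end{aligned}
\end{equation}
with fixed $k>0$, $\alpha_l>0$ and $0\le\alpha<1$. Let
\[
Q=\{y\ne0:\ y_0=0,\ y_1,\dots,y_{r-1}\ge0\}.
\]

\stm{Lemma 5} Assume either that $r\ge3$, or that $r=2$, $\alpha=0$ and $k>L$. In the first case take $d=0$. In the second take $d=L$ until the time $y_1(0)/(k-L)$, and $d=-L$ afterwards. For each compact $\Sigma\subset Q$ there is $\epsilon>0$ such that, if $0\le c_l\le\epsilon$, every solution from $\Sigma$ reaches a point of $-Q$ with $|y_1|\ge y_1(0)+\epsilon$.

\prf{proof} First let all $c_l=0$, and write $v=y_0$. For $r=2$, integration shows that $v$ returns to zero with its speed multiplied by $\sqrt{(k+L)/(k-L)}>1$.

Let $r\ge3$. For small positive times $v>0$, and $v^{(r-1)}$ decreases strictly while $v>0$. Suppose that $v$ stayed positive. If $v^{(r-1)}$ became negative, then $v\to-\infty$. Otherwise $v$ would be nondecreasing, so $v^{(r)}$ would eventually lie below a negative constant. Both are impossible. Let $T$ be the first positive zero of $v$.

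Descend from $l=r-1$ to $l=1$. Each $v^{(l)}$ is nonnegative on an interval $[0,t_l]$, and negative and strictly decreasing on $(t_l,T]$. Every $t_l$ is less than $T$, since otherwise $v$ would be nondecreasing. So $v^{(l)}(T)<0$ for $1\le l\le r-1$.

Also $t_2\le t_1$. Hence $v''-v''(t_1)$ is nonnegative before $t_1$ and negative after it, as is $v'$. Since $\int_0^Tv'\,dt=0$,
\[
\frac{v'(T)^2-v'(0)^2}{2}=\int_0^T\big(v''-v''(t_1)\big)v'\,dt>0 .
\]

Now suppose that the lemma fails along a sequence $\epsilon\to0$. With $c_l=0$ the right side of (\ref{osc}) grows at most linearly, and the extra terms tend to zero uniformly on bounded sets. So a subsequence of the offending solutions converges, on compact time intervals, to a solution from $\Sigma$ with $c_l=0$. This limit crosses $y_0=0$ transversally at $T$, with all other components negative and $|y_1(T)|>y_1(0)$. The approximating solutions cross nearby, with an increase of $|y_1|$ bounded away from zero. This is a contradiction.\done

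\prf{proof of necessity in Theorem 1} Suppose that (\ref{dif}) is exact and robust for all admissible gains while (\ref{free}) fails. Let $J$ be the first block of the lower polygon that is not simple, or the last block if all are simple. Then (S) holds. Lemma 4 excludes a block of two indices with the first inactive. So either $r=|J|\ge3$, or $r=2$ and $m=n$.

Let the support of the dither shrink to zero. With $k_{-1}=1$, the functions in (\ref{edge}) tend to
\[
g_i(v)=k_i\pw{v/k_{j-1}}{\pi_i/\pi_{j-1}}
\]
for active $i$, and are zero otherwise. The limit system has the form (\ref{osc}). By Lemma 3 and the Arzel\`a--Ascoli theorem, from each point of $K$ it has a solution that stays in $K$. When $m=n$, this holds for each piecewise constant $d$ with $|d|\le L$.

Up to a change of time scale, the limit system is invariant under the dilations $x_i\mapsto\lambda^{\pi_{i-1}}x_i$. It is also invariant under $(x,d)\mapsto(-x,-d)$. Let $\Sigma$ be the part of $Q$ on which $\max_{i\in J}|x_i|^{1/\pi_{i-1}}=1$. Fix the other gains, and choose $k_j,\dots,k_{m-1}$ so small that Lemma 5 applies.

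For these gains, take a point of $K\cap(Q\cup-Q\cup\{0\})$ at which $|x_{j+1}|$ is largest. It is not zero, since $K$ is a neighborhood of zero. By Lemma 5 and the two symmetries, the solution that stays in $K$ reaches a point of the same set with larger $|x_{j+1}|$. This is a contradiction.\done

\prf{proof of Theorem 3(b)} The upper polygon is now the chord, and $0,\dots,n-1$ are inactive. All rates in (\ref{sc}) are equal. After a change of time scale, (\ref{sc}) with $\eta=0$ is (\ref{osc}) with $r=n+1$, $\alpha=0$ and $c_l=k_lA^{p_l-\pi_l}$. Take $\Sigma$ as in the previous proof. Lemma 5 applies for all $A$ above some $A_1$.

Let $e\in Q\cup-Q$ with $|e_1|\ge A_1^{\pi_0}$, and choose $A=\max_i|e_i|^{1/\pi_{i-1}}$. For a suitable $d$, the solution returns to $Q\cup-Q$ with $|e_1|$ increased by at least $\epsilon A^{\pi_0}\ge\epsilon|e_1|$. Repetition gives an unbounded solution.\done

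\section{Comparisons}
\subsection{Differentiators Without Gain Conditions}
Condition (\ref{free}) holds at every order for
\[
p_i=\Big(\frac{n-i}{n+1}\Big)^{\beta},\qquad \beta>1 .
\]
For the fourth-order problem simulated in \cite{Park}, $\beta=2$ gives the exponents $16/25$, $9/25$, $4/25$, $1/25$, $0$. Any positive gains with $k_4>L$ then give local convergence in finite time. Repeated cube roots followed by a sign also work: $p_i=3^{-i-1}$ for $i<n$ and $p_n=0$. For $n=2$, the whole set (\ref{free}) is
\[
p_2=0,\qquad 0<2p_1<p_0\le(1+p_1)/2 .
\]

The region of attraction depends on the gains, and by Theorem 3(b) it is never the whole space. It can be enlarged with one parameter. Replacing $k_i$ by $\lambda^{1-p_i}k_i$ multiplies both this region and the tolerated bound $L$ by $\lambda$.

\subsection{SD and HGO}
Lemma 4, applied to the first block, shows that every exact and robust differentiator (\ref{dif}) has $p_0\le n/(n+1)$. No assumption on collinear points is needed for this. Hence an HGO whose last correction is replaced by a sign is never both exact and robust. For $n=1$ this is the SD. The gain condition intended in \cite{Park} becomes correct, locally, when the linear term in (\ref{sd}) is replaced by $k_0\pw{e_0}{p}$ with $0<p<1/2$.

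\subsection{HOSM Differentiator}
Levant's exponents place all the points $(i,p_i)$ on one line, so they satisfy (\ref{cvx}) but not (\ref{free}). Under (\ref{free}), the accuracy exponents in (\ref{acc}) satisfy
\[
p_{i-1}<\frac{n+1-i}{n+1},\qquad 1\le i\le n,
\]
where the right side is the optimal exponent \cite{LLY}. Freedom from tuning therefore always costs some accuracy. The loss in the exponent tends to zero as $\beta\to1$.

\section{Conclusion}
The power-law differentiators that are locally exact and satisfy the linear noise bound (\ref{rob}) for all admissible gains have been determined at every order. None of them converges globally. Levant's exponents are the only ones for which an exact differentiator of this form can satisfy (\ref{rob}) at all noise levels. Two questions are not settled here. One is whether special gains can rescue nonconvex exponents with three collinear points when $n\ge3$. The other is the classification of exact differentiators when (\ref{rob}) is not required.

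\end{document}
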